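\documentclass[11pt,a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf E}
\newcommand{\Pp}{\mathbf P}
\newcommand{\OO}{\mathcal O}
\newcommand{\Su}{\mathcal S}
\newcommand{\HH}{\mathcal H}
\newcommand{\ke}{\kappa_\epsilon}
\newcommand{\kl}{\kappa_{\rm lin}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Single Letter Expressions to Second Order for Connected Unit Memory Channels with Feedback and an Active Average Cost Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fixed-length feedback codes, under a constraint on the expected transmission cost, for connected finite alphabet channels whose state is the previous output. Let $\ke$ be the cost level that becomes available when a fraction $\epsilon$ of the messages is abandoned, and suppose that the constraint is active at this level. We prove that the largest size of a code with length $n$ and error probability $\epsilon$ satisfies $\log M^*=nC(\ke)+r^*\sqrt n+o(\sqrt n)$, with single letter expressions for both $C$ and $r^*$. Unless $\ke$ is one of finitely many corners of $C$, or lies on an initial linear piece of $C$, the square root term is absent and the remainder is $O(\log n)$. If in addition any two inputs can be confused in every state, the remainder is negative and has exact order $\log(n/\epsilon)$, even for exponentially small $\epsilon$. For the Binary State Symmetric Channel with positive transition probabilities, positive capacity and an active constraint, the gap to the single letter expression at fixed $\epsilon$ has order $\log n$ with feedback, and at least order $\sqrt{n\log n}$ without it. Our converse also lowers the known upper bound on the second order term of the Gaussian feedback channel with an expected power constraint from $O(\sqrt{n\log n})$ to $O(1)$.
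\end{abstract}

\section{Introduction}
The capacity of a Discrete Memoryless Channel (DMC) with input cost $\gamma$ is given by Shannon's single letter formula
\[
C(\kappa)=\max\{I(A;B):\E\gamma(A)\le\kappa\}.
\]
Such a formula describes a limit. At blocklength $n$, the logarithm of the best code size usually differs from $n$ times the capacity by a term of order $\sqrt n$ \cite{ppv10}. For the binary symmetric channel without cost, this remains so with feedback \cite{ppv11}.

For channels with memory and feedback one maximizes directed information,
\begin{equation}
C_n(\kappa)=\sup\sum_{i=1}^n I(A^i;B_i|B^{i-1}),\label{Cn}
\end{equation}
over causal inputs of expected total cost at most $n\kappa$. Kourtellaris, Charalambous and Tzortzis \cite{kct} studied \eqref{Cn} for channels with Unit Memory on the previous Channel Output (UMCO). They showed that the associated dynamic program decouples over time if the value of its last step is the same in all states \cite[Theorem III.2, Corollary III.1]{kct}. For the Binary State Symmetric Channel (BSSC) this gives
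\begin{equation}
C_n(\kappa)=nC(\kappa)\quad\text{for every }n,\label{src}
\end{equation}
with $C(\kappa)$ in closed form \cite[Theorem IV.2]{kct}.

Identity \eqref{src} is exact, but it concerns an information quantity. The coding theorem relates it to the size of codes only up to $o(n)$. In this paper we determine how accurately the single letter expression gives the code size itself. We use the codes and the expected cost constraint of \cite[Definition II.4]{kct}, and we replace the decoupling condition by connectedness of the channel.

\subsection{Main Results and Methodology}
Let $M^*(n,\epsilon,\kappa)$ be the largest size of a feedback code with length $n$, average error probability at most $\epsilon$, and expected cost at most $n\kappa$. Let $\kappa_{\min}$ be the least sustainable cost per use, and let $\kappa_{\max}$ be the level at which $C$ stops increasing. An encoder that abandons a fraction $\epsilon$ of the messages can spend
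\begin{equation}
\ke=\kappa_{\min}+\frac{\kappa-\kappa_{\min}}{1-\epsilon}\label{ke}
\end{equation}
per use on the others. We call the constraint \emph{active} if $\kappa_{\min}<\ke<\kappa_{\max}$. For connected UMCO channels with an active constraint we prove the following.
\begin{itemize}
\item[(a)] For fixed $\epsilon$, $\log M^*=nC(\ke)+r^*\sqrt n+o(\sqrt n)$ with an explicit single letter $r^*$ (Theorem \ref{second}). This coefficient can be negative only at the corners of $C$, which are finite in number. It can be positive only on a linear piece of $C$ that starts at $\kappa_{\min}$.
\item[(b)] Away from the corners and beyond that linear piece, $\log M^*=nC(\ke)+O(\log(n/\epsilon))$. If moreover any two inputs have a common output in every state, then
\begin{equation}
\log M^*(n,\epsilon,\kappa)=nC(\ke)-\Theta\big(\log(n/\epsilon)\big).\label{headline}
\end{equation}
Both statements are uniform over $e^{-n}\le\epsilon\le\bar\epsilon<1$ (Theorem \ref{log}). Under the conditions of \eqref{headline}, the error exponent of fixed-length codes therefore vanishes linearly at capacity (Corollary \ref{cor}).
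\item[(c)] Every noisy BSSC of positive capacity satisfies \eqref{headline}. If its transition probabilities are positive and $\epsilon$ is fixed, codes without feedback lose at least a constant times $\sqrt{n\log n}$ (Theorem \ref{bssc}).
\end{itemize}
We do not determine the constant in \eqref{headline}, and we do not treat inactive constraints or channels that are not connected.

The direct part uses the cost as a control variable. The encoder knows the information density accumulated so far. It spends more when it is behind schedule and less when it is ahead. Where $C$ is differentiable, the corrections cancel in expectation to first order, and $O(\log n)$ corrections suffice.

For the converse, we must exclude a gain of order $\sqrt n$ from abandoning the transmissions that meet bad noise. We show that a good code has to decide very early which transmissions to abandon, when little noise has been observed. The argument also applies to the Gaussian channel (Theorem \ref{awgn}).

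\subsection{Relation to the Literature}
The single letter feedback capacity of UMCO channels goes back to Chen and Berger \cite{cb}. Shemuel, Sabag and Permuter \cite{ssp} proved it for all connected channels without cost, and wrote it as a convex program. Whether feedback increases this capacity is studied in \cite{paw,zcw}. These are first order results.

The closest work on second order terms is by Truong, Fong and Tan \cite{tft}. For the Gaussian channel with feedback and an expected power constraint, they identified the first order term $nC(\kappa/(1-\epsilon))$. They bounded the next term from below by a negative multiple of any iterated logarithm of $n$, and from above by a multiple of $\sqrt{n\log n}$. Their code relies on the linear Gaussian structure. Without feedback, the corresponding term is negative and of order $\sqrt{n\log n}$ \cite{ycdp}. The device of abandoning messages is taken from this line of work, see also \cite{ppv11}.

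For DMCs, Wagner, Shende and Altu\u g \cite{wsa} use feedback to control the variance of the information density. Mahmood and Wagner \cite{mw} use it to adapt the cost, under constraints on both its mean and its variance. Both papers concern improvements of the coefficient of $\sqrt n$. A vanishing square root term and a linear error exponent are known for \emph{variable-length} codes \cite{bur,ng,ppv11,yav}. To our knowledge, (a) and (b) are new even for DMCs.

Our proofs borrow several ideas. Conditioning on correct decoding is the change of measure used in \cite{tw}. Blocks of geometrically decreasing length occur in iterative feedback schemes such as \cite{ow}. The factor $\varphi(\Phi^{-1}(\epsilon))$ in Theorem \ref{second}(b) arises in the same way as in compression with errors \cite{kpv}.

Section \ref{prelim} fixes the model and studies the function $C$. Section \ref{main} contains the general theorems. Section \ref{appl} treats the BSSC and the Gaussian channel, and Section \ref{concl} concludes. Two proofs are deferred to the appendices.

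\section{Formulation \& Preliminary Results}\label{prelim}
\subsection{Notation and Definitions}
Logarithms are natural. We write $Z$ for a standard normal variable, and $\varphi,\Phi$ for its density and distribution function. The letter $c$ denotes positive constants that may change from line to line and depend neither on $n$ nor on the code. The alphabets $\mathbb A,\mathbb B$ are finite, and $\gamma:\mathbb B\times\mathbb A\to[0,\infty)$ is the cost.

\begin{definition}[UMCO channel]
Given the message, $A^i$ and $B^{i-1}$, the output $B_i$ has law $W(\cdot|B_{i-1},A_i)$. The initial state $B_0$ is fixed and known to both terminals. Let $\mathcal E$ be the set of pairs $(b,b')$ such that $W(b'|b,a)>0$ for some $a$.
\begin{itemize}
\item[(a)] The channel is \emph{connected} if the directed graph $(\mathbb B,\mathcal E)$ is strongly connected.
\item[(b)] It is \emph{confusable} if for all $b,a,a'$ there is a $b'$ with $W(b'|b,a)W(b'|b,a')>0$.
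\end{itemize}
\end{definition}
Channels with positive transition probabilities have both properties. All UMCO channels below are connected. We write $Wh(b,a)=\sum_{b'}W(b'|b,a)h(b')$.

\begin{definition}[Feedback code]
An $(n,M,\epsilon,\kappa)$ code has a message $J$ uniform on $\{1,\dots,M\}$, deterministic encoders $A_i=e_i(J,B^{i-1})$, and a decoder $\hat J(B^n)$, such that
\[
\Pp(\hat J\ne J)\le\epsilon,\qquad \E\sum_{i=1}^n\gamma(B_{i-1},A_i)\le n\kappa .
\]
The largest such $M$ is $M^*(n,\epsilon,\kappa)$.
\end{definition}

\begin{definition}[Single letter quantities]
Let $\OO$ be the polytope of laws $\mu$ on $\mathbb B\times\mathbb A$ such that $B$ and $B'$ have the same distribution when $(B,A,B')\sim\mu W$. Let $Q_\mu$ be the conditional law of $B'$ given $B$, and put
\[
I(\mu)=I(A;B'|B),\qquad \Gamma(\mu)=\E_\mu\gamma,\qquad C(\kappa)=\max\{I(\mu):\mu\in\OO,\ \Gamma(\mu)\le\kappa\}.
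\]
Let $\OO(\kappa)$ be the set of maximizers. If $\mu$ charges every state and $Q_\mu$ is irreducible, put
\begin{equation}
V(\mu)=\E_\mu\Big[\Big(\log\frac{W(B'|B,A)}{Q_\mu(B'|B)}+w(B')-w(B)-I(\mu)\Big)^2\Big],\label{V}
\end{equation}
where $w$ solves the Poisson equation $w(b)-Q_\mu w(b)=I(A;B'|B=b)-I(\mu)$.
\end{definition}

The function $I$ is continuous and concave on $\OO$, being $H(B'|B)$ minus a linear function. Hence $C$ is continuous, concave and nondecreasing on $[\kappa_{\min},\infty)$, where $\kappa_{\min}=\min_\OO\Gamma$. Let $\kappa_{\max}$ be the least maximizer of $C$. On $[\kappa_{\min},\kappa_{\max}]$ the function $C$ is strictly increasing, and $\Gamma=\kappa$ on $\OO(\kappa)$. We denote the inverse of $C$ on this interval by $K$.

A \emph{corner} is a point of $(\kappa_{\min},\kappa_{\max})$ at which $C$ is not differentiable. We let $\kl$ be the largest $\kappa\in[\kappa_{\min},\kappa_{\max}]$ such that $C$ is affine on $[\kappa_{\min},\kappa]$. If $C$ is strictly concave there, then $\kl=\kappa_{\min}$.

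\subsection{The Single Letter Expression \& Its Properties}
The first lemma is a standard average reward optimality equation, compare \cite{cb,kct}. We include the proof because we need uniform bounds.

\begin{lemma}[Dynamic programming equation]\label{dp}
For each $s>0$ there are a number $g_s$, a function $h_s$, a kernel $Q_s$ with support $\mathcal E$, and a function $\delta_s\ge0$, such that for all $b,a$
\begin{equation}
D\big(W(\cdot|b,a)\|Q_s(\cdot|b)\big)-s\gamma(b,a)+Wh_s(b,a)=g_s+h_s(b)-\delta_s(b,a).\label{bell}
\end{equation}
Moreover the following hold.
\begin{itemize}
\item[(a)] For $s$ in a bounded set, $g_s$ and $h_s$ are bounded, and $Q_s$ is bounded away from zero on $\mathcal E$.
\item[(b)] $g_s=\max_\kappa\{C(\kappa)-s\kappa\}$. The set
\[
\OO_s=\{\mu\in\OO:\ \E_\mu\delta_s=0,\ Q_\mu=Q_s\}
\]
is the union of the sets $\OO(\kappa)$ for which $C(\kappa)=g_s+s\kappa$.
\end{itemize}
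\end{lemma}
\begin{proof}
Define
\[
\mathsf Tv(b)=\max_p\Big\{I\big(p,W(\cdot|b,\cdot)\big)+\sum_ap(a)\big[Wv(b,a)-s\gamma(b,a)\big]\Big\}.
\]
For $\theta\in[\frac12,1)$ let $v$ be the fixed point of the contraction $v\mapsto\mathsf T(\theta v)$. Then $(1-\theta)|v|\le c$, and $\bar v=v-\min v$ satisfies $\bar v+(1-\theta)\min v=\mathsf T(\theta\bar v)$. Taking $p$ uniform shows that $\bar v(b')\le c(1+\bar v(b))$ for $(b,b')\in\mathcal E$. By connectedness $\bar v$ is bounded, uniformly in $\theta$ and in bounded $s$. A subsequential limit as $\theta\to1$ solves $h_s+g_s=\mathsf Th_s$.

Let $Q_s(\cdot|b)$ be the output law of a maximizing $p$. The Kuhn--Tucker conditions give \eqref{bell}, with $\delta_s\ge0$ and with $\delta_s(b,\cdot)=0$ on the support of $p$. The divergences in \eqref{bell} are therefore bounded, which proves (a). Averaging \eqref{bell} over $\mu\in\OO$ gives
\begin{equation}
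I(\mu)-s\Gamma(\mu)=g_s-\E_\mu\delta_s-\sum_b\mu(b)D\big(Q_\mu(\cdot|b)\|Q_s(\cdot|b)\big).\label{gap}
\end{equation}
The stationary law of the maximizing inputs makes both subtracted terms zero. Whenever the last term is zero, the state marginal of $\mu$ is the stationary law of $Q_s$, so it charges every state. This proves (b).
\end{proof}

We call $s$ a \emph{slope at $\kappa$} if $C(\kappa)=g_s+s\kappa$. For $\kappa\in(\kappa_{\min},\kappa_{\max})$ the slopes form the interval $[s_+,s_-]\subset(0,\infty)$, where $s_\pm=C'(\kappa\pm)$.

To \emph{run} $\mu\in\OO_s$ means to draw $A_i$ from $\mu(\cdot|B_{i-1})$. The outputs then form a Markov chain with kernel $Q_s$. For bounded $s$ its expected hitting times are bounded, and hence so are suitably normalized solutions of its Poisson equations. Consequently, over $m$ uses from any initial state,
\begin{equation}
\E\sum_{i=1}^m\gamma(B_{i-1},A_i)=m\Gamma(\mu)+O(1),\qquad
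\sum_{i=1}^m\log\frac{W(B_i|B_{i-1},A_i)}{Q_s(B_i|B_{i-1})}=mI(\mu)+X_m+O(1).\label{run}
\end{equation}
Here $X$ is a martingale with bounded increments, namely those squared in \eqref{V}.

We use the martingale central limit theorem in the following form \cite[Corollary 3.1]{hh}. If martingales started at zero have uniformly bounded increments, and their total predictable variations divided by $n$ tend to a constant $v$ in probability, then their terminal values divided by $\sqrt n$ converge in law to $\sqrt v\,Z$. In particular $X_m/\sqrt m$ converges in law to $\sqrt{V(\mu)}\,Z$.

\begin{remark}[Normalization of the cost]\label{norm}
The proof of Lemma \ref{dp}, with the mutual information deleted, gives a function $h$ with $\min_a[\gamma(b,a)+Wh(b,a)]=\kappa_{\min}+h(b)$. Replace $\gamma$ by $\gamma+Wh-h-\kappa_{\min}$. This lowers $\Gamma$ by $\kappa_{\min}$, and it lowers the expected cost of any code by $n\kappa_{\min}$ up to a bounded error. In all proofs we may therefore assume that
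\[
\kappa_{\min}=0,\qquad \min_a\gamma(b,a)=0\ \text{ for all }b,\qquad \kappa=(1-\epsilon)\ke .
\]
In exchange, for a constant $c_0$, converses must allow expected cost $n\kappa+c_0$, and constructions must achieve expected cost $n\kappa-c_0$.
\end{remark}

\begin{lemma}[Regularity]\label{reg}
The function $C$ has finitely many corners. Let $\bar\kappa\in(\kappa_{\min},\kappa_{\max})$ have slopes $[s_+,s_-]$, and put
\[
R=C(\bar\kappa),\qquad \psi(x)=\max\{x/s_+,\,x/s_-\}.
\]
There are $\rho,c>0$ such that $[R-\rho,R+\rho]\subset(C(\kappa_{\min}),C(\kappa_{\max}))$ and
\begin{equation}
K(R+\lambda)\le\bar\kappa+\psi(\lambda)+c\lambda^2,\qquad|\lambda|\le\rho.\label{quad}
\end{equation}
The constants are uniform for $\bar\kappa$ in a compact subinterval without corners.
\end{lemma}
\begin{proof}
We work in a compact subinterval of $(0,\kappa_{\max})$, where the slopes are bounded above and away from zero. Let $k<k'$ be consecutive values of $\Gamma$ on the vertices of $\OO$. Take $\kappa\in(k,k')$, a slope $s$ at $\kappa$, and $\mu\in\OO(\kappa)$.

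The law $\mu$ is a mixture of vertices at which the mean of $\delta_s$ is zero. One of these vertices has cost at least $k'$, and another has cost at most $k$. Move a fraction $\theta$ of the way from $\mu$ to either vertex. Since $\mu(b)$ and the positive entries of $Q_s$ are bounded below, the last term of \eqref{gap} is at most $c\theta^2$. Hence
\[
C(\kappa+\lambda)\ge C(\kappa)+s\lambda-\frac{c\lambda^2}{(k'-\kappa)^2},\qquad 0\le\lambda\le k'-\kappa,
\]
and the same holds for $k-\kappa\le\lambda\le0$ with $k$ in place of $k'$. Thus $\kappa$ is not a corner.

If $\kappa$ lies in the lower two thirds of $(k,k')$ and $\lambda>0$ is small, concavity gives
\[
C'(\kappa+\lambda)\ge\frac{C(\kappa+2\lambda)-C(\kappa+\lambda)}{\lambda}\ge C'(\kappa)-c\lambda.
\]
Negative $\lambda$ handles the upper two thirds. So $C'$ is Lipschitz on each of finitely many pieces, and the same follows for $K'=1/(C'\circ K)$. At an endpoint that is not a corner, the derivatives of the adjacent pieces agree. This gives \eqref{quad} and its uniformity.
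\end{proof}

\section{Accuracy of the Single Letter Expression}\label{main}
\subsection{Main Theorems}
Recall that $\ke$ is defined by \eqref{ke}.

\begin{theorem}[Logarithmic accuracy]\label{log}
Consider a connected UMCO channel. Let $\bar\epsilon<1$, and let $\mathbb I\subset(\kappa_{\min},\kappa_{\max})$ be a compact interval without corners. There are $c$ and $n_0$ such that the following hold whenever $n\ge n_0$, $e^{-n}\le\epsilon\le\bar\epsilon$ and $\ke\in\mathbb I$.
\begin{itemize}
\item[(a)] $\log M^*(n,\epsilon,\kappa)\ge nC(\ke)-c\log(n/\epsilon)$.
\item[(b)] If $\mathbb I\subset(\kl,\kappa_{\max})$, then $\log M^*(n,\epsilon,\kappa)\le nC(\ke)+c$.
\item[(c)] If $\mathbb I\subset(\kl,\kappa_{\max})$ and the channel is confusable, then
$\log M^*(n,\epsilon,\kappa)\le nC(\ke)-c^{-1}\log(n/\epsilon)$.
\end{itemize}
\end{theorem}
Part (a) is proved in Section \ref{direct}, and parts (b) and (c) in Section \ref{converse}. The next theorem covers every active constraint.

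\begin{theorem}[Second order term]\label{second}
Consider a connected UMCO channel, and fix $\epsilon\in(0,1)$ and $\kappa$ with $\kappa_{\min}<\ke<\kappa_{\max}$. Then
\[
\log M^*(n,\epsilon,\kappa)=nC(\ke)+r^*\sqrt n+o(\sqrt n),
\]
where $r^*$ is given as follows.
\begin{itemize}
\item[(a)] If $\ke$ is a corner and $s_\pm=C'(\ke\pm)$, then
\[
r^*=z\sqrt{V_{\min}},\qquad V_{\min}=\min_{\mu\in\OO(\ke)}V(\mu),
\]
where $z<0$ is the unique solution of $s_-\E(z-Z)^+=s_+\E(Z-z)^+$.
\item[(b)] If $\ke<\kl$, then
\[
r^*=\frac{\varphi(\Phi^{-1}(\epsilon))}{1-\epsilon}\sqrt{\frac{\kl-\ke}{\kl-\kappa_{\min}}\,V_{\max}},\qquad V_{\max}=\max_{\mu\in\OO(\kappa_{\min})}V(\mu).
\]
\item[(c)] In all other cases $r^*=0$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{appA}.\end{proof}
In (a) and (b) the sets of maximizers lie in some $\OO_s$, so $V$ is defined and continuous on them.

\begin{remark}[All three cases occur]
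Consider the DMC with inputs $(k,x)\in\{0,1,2\}\times\{0,1\}$. The input $(k,x)$ costs $k$ and sends the bit $x$ through a binary symmetric channel with crossover probability $p_k$. Let $\frac12>p_0>p_1>p_2>0$ and $H(p_0)-H(p_1)>H(p_1)-H(p_2)$, where $H$ is the binary entropy. Then $C$ interpolates the values $C(k)=\log2-H(p_k)$ linearly, and the variances in (a) and (b) are positive. The difference $\log M^*-nC(\ke)$ is $+\Theta(\sqrt n)$ for $0<\ke<1$, it is $-\Theta(\sqrt n)$ for $\ke=1$, and it is $-\Theta(\log n)$ for $1<\ke<2$. Thus neither the corners nor the initial linear piece can be admitted in the corresponding parts of Theorem \ref{log}.
\end{remark}

\begin{corollary}[Vanishing error probability]\label{cor}
Consider a connected UMCO channel, and suppose that $\kappa\in(\kl,\kappa_{\max})$ is not a corner.
\begin{itemize}
\item[(a)] $C_n(\kappa)=nC(\kappa)+O(1)$, and $\log M^*(n,1/n,\kappa)=C_n(\kappa)+O(\log n)$.
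\item[(b)] Suppose that the channel is also confusable. Let $\epsilon_n(R)$ be the least error probability of codes with at least $e^{nR}$ messages and expected cost at most $n\kappa$. There is a $c$ such that, for all $R<C(\kappa)$ close enough to $C(\kappa)$, every limit point of $-\frac1n\log\epsilon_n(R)$ lies between $c^{-1}(C(\kappa)-R)$ and $c\,(C(\kappa)-R)$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $s=C'(\kappa)$. Each term of \eqref{Cn} is at most the mean of the divergence in \eqref{bell}. Summing gives $C_n(\kappa)\le nC(\kappa)+O(1)$. Running a law in $\OO(\kappa-c/n)$ gives the reverse inequality by \eqref{run}. The remaining claims follow from Theorem \ref{log} with $\epsilon=1/n$ and with $\epsilon=e^{-nE}$, $0<E\le1$. In both cases $nC(\ke)=nC(\kappa)+O(1)$.
\end{proof}

\subsection{The Direct Part: Regulation of the Information Density}\label{direct}
A \emph{schedule} is a sequence $\sigma=(\mu_1,\dots,\mu_n)$ of laws in $\bigcup_s\OO_s$. We use finite sets of schedules with penalties that satisfy $\sum_\sigma e^{-{\rm pen}(\sigma)}\le1$.

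A \emph{rule} chooses $\mu_i$ from the past inputs and outputs, and draws $A_i$ from $\mu_i(\cdot|B_{i-1})$. It may also \emph{quit}, possibly at random, after which it sends only inputs of zero cost. If it does not quit, its choices must form a schedule $\sigma$ of the given set. Its \emph{score} is then
\begin{equation}
\Lambda=\sum_{i=1}^n\log\frac{W(B_i|B_{i-1},A_i)}{Q_{\mu_i}(B_i|B_{i-1})}-{\rm pen}(\sigma).\label{score}
\end{equation}
The penalty accounts for the fact that the decoder does not know the schedule.

\begin{lemma}[From rules to codes]\label{code}
Put $\zeta=\frac14\min\{\epsilon,n^{-2}\}$ and $q=(\epsilon-2n^{-2})^+$. Let $n$ be large and $M\ge n^5$. Suppose that a rule quits with probability $q$, has expected cost at most $n\kappa-c_0-1$, and satisfies
\[
\Pp\big(\text{no quitting},\ \Lambda<\log(M/\zeta)\big)\le\zeta .
\]
Then $M^*(n,\epsilon,\kappa)\ge M$.
\end{lemma}
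\begin{proof}
Give each message $j$ independent uniform variables $U_{j,0},\dots,U_{j,n}$, known to the decoder. Its encoder follows the rule. It uses $U_{j,0}$ for the quitting decision and sends $a(\mu_i,B_{i-1},U_{j,i})$, where $a(\mu,b,\cdot)$ is a fixed map that produces the law $\mu(\cdot|b)$.

For every message $j$ and every schedule $\sigma$, the decoder evaluates \eqref{score} with the inputs $a(\mu_i,B_{i-1},U_{j,i})$. Call the result $\Lambda_j(\sigma)$. It outputs a message with $\max_\sigma\Lambda_j(\sigma)\ge\log(M/\zeta)$, if one exists.

If $j$ was not sent, its variables are independent of $B^n$, so $\E[e^{\Lambda_j(\sigma)}|B^n]=e^{-{\rm pen}(\sigma)}$. By Markov's inequality and a union bound, some wrong message passes the test with probability at most $\zeta$. Hence an error without quitting has probability at most $2\zeta$. With probability at least $\frac12$ over the variables $U$, its conditional probability is at most $4\zeta$.

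Given $U$, the quitting probability and the expected cost are each an average of $M$ independent terms, bounded by $1$ and by $cn$ respectively. By Chebyshev's inequality they lie within $n^{-2}$ and within $1$ of their means, except with probability $O(1/n)$. If $q=0$, the quitting probability is zero almost surely. A value of $U$ with all these properties gives a deterministic code with error probability at most $\epsilon$ and expected cost at most $n\kappa-c_0$.
\end{proof}

\begin{lemma}[Regulation]\label{regul}
Let $\bar\kappa,R,\psi,\rho$ be as in Lemma \ref{reg}. For $m\ge2$ and $|d|\le\rho m/2$ there is a rule for $m$ uses that never quits and has the following properties, from any initial state.
\begin{itemize}
\item[(a)] $\Pp(|\Lambda-mR-d|>x)\le ce^{-x/c}$ for all $x\ge0$.
\item[(b)] The expected cost is at most $m\bar\kappa+\psi(d)+cd^2/m+c\sqrt m$. If $\bar\kappa$ is not a corner, $\sqrt m$ can be replaced by $\log m$.
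\end{itemize}
The set of schedules and the penalties do not depend on $d$ or on the initial state. The constants are uniform as in Lemma \ref{reg}.
\end{lemma}
\begin{proof}
Split the time into blocks, each taking half of the remaining uses, rounded up. There are $O(\log m)$ blocks. Their lengths satisfy $m_{k+1}\ge m_k/3$, no length occurs more than twice, and the last length is $1$. For each $R'\in[R-\rho,R+\rho]$ fix a law $\mu_{R'}\in\OO(K(R'))$.

We track a deficit $d_k$, starting with $d_1=d$. Clip $d_k/\sqrt{m_k}$ to $[-\rho\sqrt{m_k},\rho\sqrt{m_k}]$, and round toward zero to obtain an integer $i_k$. In block $k$, run $\mu_{R+\lambda_k}$ with $\lambda_k=i_k/\sqrt{m_k}$, and add $1+|i_k|$ to the penalty. These penalties are admissible, since $\sum_{i\in\mathbb Z}e^{-1-|i|}<1$.

Write the information density of block $k$ as $m_k(R+\lambda_k)+\chi_k$, and put
\begin{equation}
d_{k+1}=d_k-m_k\lambda_k-\chi_k+1+|i_k|.\label{rec}
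\end{equation}
The deficit after the last block is $d_{\rm end}=d+mR-\Lambda$.

(a) Let $u_k=(|d_k|-\rho m_k)^+$, so that $u_1=0$. Let $\xi_k=|\chi_k|+(2+\rho)\sqrt{m_k}$. Since $|d_k-m_k\lambda_k|\le u_k+\sqrt{m_k}$, we have
\begin{equation}
|d_{k+1}|\le u_k+\xi_k,\qquad u_{k+1}\le u_k+(\xi_k-\rho m_k/3)^+ .\label{over}
\end{equation}
By \eqref{run} and Hoeffding's lemma,
\[
\E[e^{\theta\xi_k}|\text{past}]\le2\exp\big(c\theta^2m_k+c\theta\sqrt{m_k}\big),\qquad\theta>0 .
\]
For a small fixed $\theta$ this implies
\[
\E\big[e^{\theta(\xi_k-\rho m_k/3)^+}\big|\text{past}\big]\le1+ce^{-m_k/c}.
\]
The product of the right sides over $k$ is bounded, so $\E e^{\theta u_k}\le c$ for all $k$. In the last block $\xi_k$ is bounded. Hence $\E e^{\theta|d_{\rm end}|}\le c$, which proves (a).

(b) For $k\ge2$, \eqref{over} gives $\E d_k^2\le cm_k$, and hence $\E i_k^2\le c$. Also $i_1^2\le2d^2/m$. By \eqref{run} and \eqref{quad}, the expected cost is at most
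\[
\sum_k\E\big[m_k\bar\kappa+\psi(m_k\lambda_k)+ci_k^2+c\big]\le m\bar\kappa+\sum_k\E\psi(m_k\lambda_k)+c\big(d^2/m+\log m\big).
\]
We have $|m_1\lambda_1-d|\le\sqrt m$, and $\E|m_k\lambda_k|\le c\sqrt{m_k}$ for $k\ge2$. This proves the first claim.

If $\bar\kappa$ is not a corner, then $\psi$ is linear, and only $\E\sum_km_k\lambda_k$ matters. Sum \eqref{rec} and use $\E\chi_k=O(1)$, $|i_k|\le i_k^2$ and $\E|d_{\rm end}|\le c$. This gives $\E\sum_km_k\lambda_k=d+O(d^2/m+\log m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{log}(a)]
Quit at the start with probability $q$. Otherwise apply Lemma \ref{regul} with $m=n$, $\bar\kappa=\ke$ and $d=-c_1\log n$. For a large constant $c_1$ and all large $n$, the expected cost is at most
\[
(1-q)(n\ke-\log n)\le n\kappa-c_0-1 .
\]
Given that the rule does not quit, $\Lambda\ge nC(\ke)-c_1\log n-c\log(c/\zeta)$ with probability at least $1-\zeta$. Since $\log(1/\zeta)=O(\log(n/\epsilon))$, Lemma \ref{code} applies to an $M$ with $\log M\ge nC(\ke)-c_2\log(n/\epsilon)$, provided that this bound is at least $5\log n$. If it is smaller, the claim holds with $c=c_2+5$, because $M^*\ge1$.
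\end{proof}

\subsection{The Converse Part}\label{converse}
Fix an $(n,M,\epsilon,\kappa)$ code and a slope $s$ at $\ke$. Let $\mathcal F_t=\sigma(J,B^t)$, and let $Q_s$ also denote the law of the Markov chain with kernel $Q_s$ started at $B_0$. Put
\[
L_t=\sum_{i\le t}\log\frac{W(B_i|B_{i-1},A_i)}{Q_s(B_i|B_{i-1})},\qquad
G_t=\sum_{i\le t}\gamma(B_{i-1},A_i),\qquad T_t=\sum_{i\le t}\delta_s(B_{i-1},A_i).
\]
By \eqref{bell},
\begin{equation}
L_t=tg_s+sG_t-T_t+N_t+h_s(B_0)-h_s(B_t),\label{dec}
\end{equation}
where $N$ is an $(\mathcal F_t)$-martingale with bounded increments and $N_0=0$.

Let $\Su=\{\hat J=J\}$ and $p=\Pp(\Su)\ge1-\epsilon$. We write $\Pp'$ and $\E'$ for probability and expectation conditional on $\Su$, and $\Pp'_B$ for the law of $B^n$ under $\Pp'$. On $\Su$ the outputs determine the message, so $\Pp'_B(B^n)=\prod_iW(B_i|B_{i-1},A_i)/(Mp)$. Therefore, on $\Su$,
\begin{equation}
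L_n=\log(Mp)+Y,\qquad Y=\log\frac{\Pp'_B(B^n)}{Q_s(B^n)}.\label{onS}
\end{equation}
Here $\E'Y=D(\Pp'_B\|Q_s)$, and $\Pp'(Y<-x)\le e^{-x}$.

Put $F=n\ke+c_0/p-\E'G_n$. The cost constraint gives
\begin{equation}
pF\ge(p-1+\epsilon)\,n\ke+\E[G_n\one_{\Su^c}]\ge0 .\label{waste}
\end{equation}
Define the \emph{loss} of the code by
\[
\Delta=1+D(\Pp'_B\|Q_s)+\E'T_n+sF .
\]
All four terms are nonnegative. Taking $\E'$ in \eqref{dec} and \eqref{onS} yields
\begin{equation}
\log M=nC(\ke)-\Delta+\E'N_n+O(1).\label{id}
\end{equation}
By data processing, every event $E$ that is determined by the outputs satisfies
\begin{equation}
Q_s(E)\le e^{-x}\quad\Longrightarrow\quad\Pp'(E)\le\frac{D(\Pp'_B\|Q_s)+\log2}{x}\le\frac\Delta x .\label{dpi}
\end{equation}

The Cauchy--Schwarz inequality gives only $|\E'N_n|\le c\sqrt n$. The next lemma replaces $n$ by $\Delta$. It shows that success is essentially decided within the first $O(\Delta)$ uses.

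\begin{lemma}[Early decision]\label{early}
Suppose that $g_s>C(\kappa_{\min})$.
\begin{itemize}
\item[(a)] For $1\le t\le n$ there are events $\HH_t\in\mathcal F_t$ with $\Pp(\Su\triangle\HH_t)\le c\Delta/t$.
\item[(b)] Every $(\mathcal F_t)$-martingale $X$ with $X_0=0$ and increments bounded by a constant satisfies $|\E'X_n|\le c\sqrt\Delta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By Lemma \ref{dp}(b) and continuity of $C$, we have $g_{s'}\to C(0)$ as $s'\to\infty$. Choose $s'>s$ and $\eta>0$ with $g_s-g_{s'}\ge4\eta$. Let
\[
\HH_t=\{s'G_t\ge\eta t\}.
\]
Markov's inequality and \eqref{waste} give $\Pp(\HH_t\setminus\Su)\le c\Delta/t$.

Subtract from \eqref{dec} its version for $s'$, whose martingale we call $N'$. This gives
\[
\log\frac{Q_{s'}(B^t)}{Q_s(B^t)}\ge4\eta t-s'G_t-T_t-|N_t-N'_t|-c .
\]
Outside $\HH_t$, therefore, one of the three quantities
\[
T_t,\qquad |N_t-N_t'|+c,\qquad \log\frac{Q_{s'}(B^t)}{Q_s(B^t)}
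\]
is at least $\eta t$. Each of these events has $\Pp'$-probability at most $c\Delta/t$. For the first, use Markov's inequality. For the second, use Chebyshev's inequality under $\Pp$, together with $\Pp'\le\Pp/p$. The third has $Q_s$-probability at most $e^{-\eta t}$, so \eqref{dpi} applies. Hence $\Pp(\Su\setminus\HH_t)\le c\Delta/t$.

(b) Let $t_k=\min\{n,2^k\lceil\Delta\rceil\}$. Since $\HH_{t_k}\in\mathcal F_{t_k}$,
\[
\E[\one_\Su X_n]=\E[\one_\Su X_{t_0}]+\sum_{k:\,t_k<n}\E\big[(\one_\Su-\one_{\HH_{t_k}})(X_{t_{k+1}}-X_{t_k})\big].
\]
An increment of $X$ over $t$ steps has $L^4$ norm at most $c\sqrt t$. By H\"older's inequality and (a),
\[
|\E[\one_\Su X_n]|\le c\sqrt\Delta+c\sum_{k\ge0}2^{-3k/4}(2^k\Delta)^{1/2}\le c\sqrt\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{log}(b), (c)]
If $\ke>\kl$, then $g_s=C(\ke)-s\ke>C(0)$. On $\mathbb I$, the quantities $s=C'(\ke)$ and $g_s-C(0)$ are continuous and positive. So the constants in Lemma \ref{early} are uniform. From \eqref{id},
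\begin{equation}
\log M\le nC(\ke)-\Delta+c\sqrt\Delta+c\le nC(\ke)-\Delta/2+c .\label{half}
\end{equation}
This proves (b).

For (c), put $x=\log(n/\epsilon)\le2n$. By \eqref{half} it suffices to show that $\Delta\ge x/c$. We may thus assume that $\Delta\le\eta_1x$, for a small constant $\eta_1\le1$ chosen below. Let $\omega$ be the least positive entry of $W$. Choose $\eta_2\in(0,\frac14]$ with $\eta_2\log(1/\omega)\le\frac14$. Put $\ell=\lfloor\eta_2x\rfloor$ and $t=n-\ell\ge n/2$.

Fix $B^t$ and two different messages. By confusability we can build, step by step, a continuation of $B^t$ that has probability at least $\omega^\ell$ under both messages. On this continuation the decoder errs for at least one of them. Hence there is a message $j^*=j^*(B^t)$ such that every other message has conditional error probability at least $\omega^\ell$. It follows that
\[
\omega^\ell\,\Pp(\HH_t,\ J\ne j^*)\le\Pp(\HH_t\setminus\Su)\le\min\{\epsilon,c\Delta/n\}\le c\sqrt{\epsilon\Delta/n}\le c\sqrt x\,e^{-x/2}.
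\]
Together with Lemma \ref{early}(a), this gives
\[
\Pp'(J\ne j^*)\le c\eta_1+c\sqrt x\,e^{-x/4}\le\tfrac12
\]
when $\eta_1$ is small and $n$ is large.

Let $\tilde L$ be the sum of the last $\ell$ terms of $L_n$, computed with the inputs $e_i(j^*,B^{i-1})$. It is a function of the outputs, and $e^{\tilde L}$ has mean at most $1$ under $Q_s$. On $\{J=j^*\}$, \eqref{dec} gives
\[
\tilde L\ge\ell g_s-T_n-|N_n-N_t|-c .
\]
On this event, one of $T_n$, $|N_n-N_t|+c$ and $\tilde L$ is therefore at least $\ell g_s/3$. Here $g_s>C(0)\ge0$. As in Lemma \ref{early}(a), each possibility has $\Pp'$-probability at most $c\Delta/\ell$. Hence $\frac12\le c\Delta/\ell$, which is the required bound.
\end{proof}

\section{The BSSC with \& without Feedback, and the Gaussian Channel}\label{appl}
\subsection{The BSSC with Transmission Cost}
The BSSC$(\alpha,\beta)$ of \cite{kct} has binary alphabets. Its output equals its input with probability $\alpha$ if $A_i=B_{i-1}$, and with probability $\beta$ otherwise. The cost is $1$ if $A_i=B_{i-1}$, and $0$ otherwise. Put
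\[
f(\kappa)=H\big(\alpha\kappa+(1-\beta)(1-\kappa)\big)-\kappa H(\alpha)-(1-\kappa)H(\beta).
\]
If $\alpha+\beta\ne1$, then $f$ is strictly concave on $[0,1]$ and vanishes at both ends. Let $\nu\in(0,1)$ be its maximizer. We write $M^{\rm noFB}$ for the largest code size when the encoders do not use the outputs $B_1,B_2,\dots$.

\begin{theorem}[Code size of the BSSC]\label{bssc}
Fix $\epsilon\in(0,1)$ and $0<\kappa<(1-\epsilon)\nu$.
\begin{itemize}
\item[(a)] If $\alpha+\beta\notin\{0,1,2\}$, then
\[
\log M^*(n,\epsilon,\kappa)=nf\Big(\frac\kappa{1-\epsilon}\Big)-\Theta(\log n).
\]
\item[(b)] If $\alpha,\beta\in(0,1)$ and $\alpha+\beta\ne1$, then for some $c$ and all large $n$
\[
\log M^{\rm noFB}(n,\epsilon,\kappa)\le nf\Big(\frac\kappa{1-\epsilon}\Big)-c^{-1}\sqrt{n\log n}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) The channel is connected because $(\alpha,\beta)\neq(1,0)$. It is confusable because $(\alpha,\beta)\notin\{(0,0),(1,1)\}$. If $\Gamma(\mu)=k$, then
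\[
I(\mu)=H(B'\oplus B|B)-kH(\alpha)-(1-k)H(\beta)\le f(k).
\]
Equality holds when $A=B$ has probability $k$ in each state. So $C=f$ on $[0,\nu]$, as found in \cite{kct}. Thus $\kappa_{\min}=\kl=0$, $\kappa_{\max}=\nu$, and there are no corners. All parts of Theorem \ref{log} apply.

(b) See Appendix \ref{appB}.
\end{proof}

\subsection{The Gaussian Channel}
The converse argument extends to the channel of \cite{tft}. Combined with the lower bound of that paper, the next theorem determines $\log M^*$ for this channel up to $O(\log\log n)$.

\begin{theorem}[Gaussian converse]\label{awgn}
Let $B_i=A_i+Z_i$, with independent standard normal noise and cost $A_i^2$. For fixed $\kappa>0$ and $\epsilon\in(0,1)$,
\[
\log M^*(n,\epsilon,\kappa)\le\frac n2\log\Big(1+\frac{\kappa}{1-\epsilon}\Big)+O(1).
\]
\end{theorem}
\begin{proof}
Let $\ke=\kappa/(1-\epsilon)$ and $s=1/(2+2\ke)$. Let $Q_s$ be the law of independent centered normal outputs of variance $1+\ke$. With densities in place of probabilities,
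\[
L_n=\tfrac n2\log(1+\ke)+s(G_n-n\ke)+2sX_n-s\ke X'_n,
\]
where $X_t=\sum_{i\le t}A_iZ_i$ and $X'_t=\sum_{i\le t}(Z_i^2-1)$. So \eqref{onS}--\eqref{dpi} hold with $T_n=0$ and $N=2sX-s\ke X'$.

Let $\HH_t=\{G_t\ge\eta t\}$ with $\eta>0$ small. By \eqref{waste}, $\Pp(\HH_t\setminus\Su)\le c\Delta/t$. Outside $\HH_t$, the triangle inequality shows that either $X'_t\ge\eta t$ or $\sum_{i\le t}B_i^2\le(1+\ke/2)t$. The first event has probability at most $c/t$. The second has $Q_s$-probability at most $e^{-t/c}$. By \eqref{dpi}, the conclusion of Lemma \ref{early}(a) holds. The proof of part (b) uses only $L^4$ norms of increments, so $|\E'X'_n|\le c\sqrt\Delta$.

For $\theta>0$ we have $\E\exp(-\theta X_n-\theta^2G_n/2)=1$. Using $\E X_n=0$ and $u\le e^u$, we obtain
\[
\E[X_n\one_\Su]=-\E[X_n\one_{\Su^c}]\le\frac1\theta+\frac\theta2\,\E[G_n\one_{\Su^c}].
\]
With $\theta=\Delta^{-1/2}$, this is at most $c\sqrt\Delta$ by \eqref{waste}. Hence $\E'N_n\le c\sqrt\Delta$, and \eqref{id} gives the claim.
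\end{proof}

\section{Conclusions}\label{concl}
For connected UMCO channels with feedback and an active constraint on the expected cost, both the first and the second order term of the code size have single letter expressions. Away from the corners of the capacity-cost function and beyond its initial linear piece, the first order expression is already accurate to $O(\log n)$. For confusable channels this order cannot be improved. The exact coefficient of $\log n$ remains open. So does the precise order of the remainder at $\ke=\kl$ when this point is not a corner, where our upper bound is only $o(\sqrt n)$.

\appendices
\section{Proof of Theorem \ref{second}}\label{appA}
We use the normalization of Remark \ref{norm}. In case (c), the lower bound follows from Theorem \ref{log}(a). The upper bound follows from Theorem \ref{log}(b) unless $\ke=\kl$. That remaining point is covered by the last subsection below.

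\subsection{Achievability}
Fix $r<r^*$. In each of the cases (a) and (b) we construct a rule that quits with the probability $q$ of Lemma \ref{code}. It has a first stage with a fixed law and no penalty. Its second stage, of length $m$, is given by Lemma \ref{regul}. The deficit $d$ is chosen so that the total score is aimed at $nC(\ke)+r\sqrt n$.

In both cases $\E d^2=O(n)$, and Azuma's inequality shows that $|d|>\rho m/2$ has probability $o(n^{-k})$ for every $k$. On that event we clip $d$. By Lemma \ref{regul}(a), Lemma \ref{code} then gives $\log M^*\ge nC(\ke)+r\sqrt n-O(\log n)$, provided that the cost condition holds. We now check that condition.

(a) Quit at the start with probability $q$. Otherwise let $m=\lceil n^{2/3}\rceil$, and run a law in $\OO(\ke)$ that attains $V_{\min}$ for $n-m$ uses. Write the information density of this stage as $(n-m)C(\ke)+\chi$. Apply Lemma \ref{regul} with $\bar\kappa=\ke$ and $d=r\sqrt n-\chi$. By the central limit theorem and boundedness in $L^2$, the expected cost is at most
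\[
(1-q)\Big[n\ke+\sqrt n\,\E\psi\big(r-\sqrt{V_{\min}}\,Z\big)+o(\sqrt n)\Big].
\]
Since $\psi(x)=x^+/s_+-(-x)^+/s_-$, the expectation is strictly increasing in $r$ and vanishes at $r^*$. The cost is therefore below $n\kappa-c_0-1$ for large $n$.

(b) Let $s$ be the slope of the linear piece, and put $\vartheta=1-\ke/\kl$. Fix $\vartheta'\in(0,\vartheta)$, and let $n_1=\lfloor\vartheta'n\rfloor$ and $m=n-n_1$. For $n_1$ uses run a law in $\OO(0)$ that attains $V_{\max}$. This stage costs nothing. Write its information density as $n_1C(0)+\chi$. Quit on the lowest fraction $q$ of the distribution of $\chi$, breaking ties at random.

Otherwise apply Lemma \ref{regul} with $\bar\kappa=n\ke/m$ and $d=r\sqrt n-\chi$. Here $\bar\kappa$ converges to a point of $(0,\kl)$, and linearity gives $n_1C(0)+mC(\bar\kappa)=nC(\ke)$. By the central limit theorem,
\[
\E[\chi\,\one\{\text{no quitting}\}]=\sqrt{\vartheta'nV_{\max}}\;\varphi(\Phi^{-1}(\epsilon))+o(\sqrt n).
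\]
The expected cost is thus at most
\[
n\kappa+\frac{\sqrt n}{s}\Big[(1-\epsilon)r-\sqrt{\vartheta'V_{\max}}\;\varphi(\Phi^{-1}(\epsilon))+o(1)\Big].
\]
For $\vartheta'$ close to $\vartheta$, the bracket has a negative limit.

\subsection{Empirical Distributions of Good Codes}
For the converses, suppose that along a subsequence there are codes with $\log M\ge nC(\ke)+r\sqrt n$. We must show that $r\le r^*$. For any fixed slope $s$ at $\ke$, \eqref{id} gives $\Delta=O(\sqrt n)$. Then \eqref{waste} gives $p\to1-\epsilon$.

\begin{lemma}\label{emp}
There is a sequence $\eta_n\to0$, with $\eta_n\ge n^{-1/8}$, such that the following holds with $\Pp'$-probability tending to one. On every time interval of length at least $\eta_nn$, the empirical law of $(B_{i-1},A_i)$ is within distance $\eta_n$ of $\OO_s$.
\end{lemma}
\begin{proof}
By a diagonal argument it suffices to treat a fixed $\eta>0$. For an interval of length at least $\eta n$, let $\hat\mu$ and $\hat\pi$ be the empirical laws of $(B_{i-1},A_i)$ and of $(B_{i-1},B_i)$. The two marginals of $\hat\pi$ differ by $O(1/n)$. For fixed $\eta'>0$ consider the conditions
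\[
\Big|\hat\pi(b,b')-\sum_a\hat\mu(b,a)W(b'|b,a)\Big|\le\eta',\qquad
\big|\hat\pi(b,b')-\hat\mu(b)Q_s(b'|b)\big|\le\eta',\qquad \E_{\hat\mu}\delta_s\le\eta',
\]
imposed for all $b,b'$ and all such intervals.

By Azuma's inequality and a union bound, the first condition fails with exponentially small probability under $\Pp$. The second depends only on the outputs and fails with exponentially small probability under $Q_s$. By \eqref{dpi}, it fails with $\Pp'$-probability $O(\Delta/n)$. The third fails with $\Pp'$-probability $O(\Delta/n)$ by Markov's inequality.

With $\eta'=0$ and equal marginals, the conditions say that $\hat\mu\in\OO_s$. By compactness, a small $\eta'$ and a large $n$ force $\hat\mu$ to within $\eta$ of $\OO_s$.
\end{proof}

\subsection{Converse at a Corner}
Take $s\in(s_+,s_-)$. Then $\OO_s=\OO(\ke)$ and $g_s>g_{s_-}\ge C(0)$, so Lemma \ref{early} applies. The set $\OO(\ke)$ is contained in both $\OO_{s_+}$ and $\OO_{s_-}$. Hence $Q_{s_+}=Q_s=Q_{s_-}$, and $L_n$ is the same for the three slopes.

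Let $N^\pm$ be the martingales in \eqref{dec} for $s_\pm$. Define martingales $X,X'$ by $N^\pm=X-s_\pm X'$. On pairs $(b,a)$ where $\delta_{s_+}=\delta_{s_-}=0$, the increment of $X$ is
\[
\log\frac{W(b'|b,a)}{Q_s(b'|b)}+w(b')-w(b)-C(\ke),\qquad w=\frac{s_-h_{s_+}-s_+h_{s_-}}{s_--s_+}.
\]
This increment has conditional mean zero, so $w$ solves the Poisson equation of every $\mu\in\OO(\ke)$. Therefore its conditional variance, averaged over such a $\mu$, equals $V(\mu)$.

On $\Su$, \eqref{dec} and \eqref{onS} give for both signs
\[
s_\pm(G_n-n\ke-X_n')\ge r\sqrt n-X_n-(-Y)^+-c .
\]
Divide by $s_\pm$, keep the stronger of the two inequalities, and take $\E'$. We have $\E'G_n\le n\ke+c$ and $\E'(-Y)^+\le1$. Lemma \ref{early}(b) gives $\E'X_n'=O(n^{1/4})$. Hence
\[
\E'\psi(r-X_n/\sqrt n)\le o(1).
\]

Let $t=\lceil n^{3/4}\rceil$. Then $\Pp(\Su\triangle\HH_t)\to0$, the variables $X_n/\sqrt n$ are bounded in $L^2$, and $X_t/\sqrt n\to0$ in $L^2$. Therefore
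\begin{equation}
\E\Big[\psi\Big(r-\frac{X_n-X_t}{\sqrt n}\Big)\,\Big|\,\HH_t\Big]\le o(1).\label{cond}
\end{equation}

Under $\Pp(\cdot|\HH_t)$, the process $(X_i-X_t)_{i\ge t}$ is a martingale. Take $v\in(0,V_{\min})$, or $v=0$ if $V_{\min}=0$. By Lemma \ref{emp}, the predictable variation of this martingale reaches $vn$ with probability tending to one. Stop it when this happens, or at time $n$. As $\psi$ is convex, Jensen's inequality shows that stopping does not increase the left side of \eqref{cond}. The central limit theorem now gives $\E\psi(r-\sqrt v\,Z)\le0$. Letting $v\to V_{\min}$ yields $r\le r^*$.

\subsection{Converse on the Linear Piece}
Let $\ke\le\kl$, let $s$ be the slope of the linear piece, and put $\vartheta=1-\ke/\kl\ge0$. Then $g_s=C(0)$, and $\Gamma\le\kl$ on $\OO_s$. The laws of zero cost in $\OO_s$ form the set $\OO(0)$. On their supports $\gamma=\delta_s=0$, so the increment of $N$ is the one in \eqref{V} with $w=h_s$. Its conditional variance, averaged over $\mu\in\OO(0)$, therefore equals $V(\mu)$. We write $\langle N\rangle$ for the predictable variation of $N$.

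Fix $v>\vartheta V_{\max}$. Let $\tau$ be the first time at which $G_t\ge n^{3/4}$, and let $\tau'$ be the first time at which $\langle N\rangle_t\ge vn$. Each is infinite if no such time exists. Put
\[
\tau^*=\min\{\tau,\tau',n\},\qquad \HH=\{\tau=\tau^*\}\in\mathcal F_{\tau^*}.
\]
By \eqref{waste}, $\Pp(\HH\setminus\Su)\le c\Delta n^{-3/4}\to0$.

With $\Pp'$-probability tending to one, the following three statements hold.
\begin{itemize}
\item By \eqref{dec} and \eqref{onS}, $G_n\ge n\ke-n^{2/3}$. In particular $\tau\le n$.
\item By Lemma \ref{emp}, $G_n-G_\tau\le(n-\tau)\kl+o(n)$. Hence $\tau\le\vartheta n+o(n)$.
\item Either $\tau<\eta_nn$, or the empirical law on $[1,\tau]$ has cost $o(1)$ and is within $o(1)$ of $\OO_s$. In the latter case it is within $o(1)$ of $\OO(0)$. In both cases $\langle N\rangle_\tau\le\tau V_{\max}+o(n)<vn$.
\end{itemize}
Thus $\Pp'(\HH)\to1$, and so $\Pp(\Su\triangle\HH)\to0$. By the Cauchy--Schwarz inequality and optional stopping,
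\[
\E[\one_\Su N_n]=\E[\one_\HH N_{\tau^*}]+o(\sqrt n).
\]

Continue $N_{\tau^*}$ with independent fair $\pm1$ steps until the predictable variation is at least $vn$, and call the result $\tilde N$. Then $\E[\one_\HH N_{\tau^*}]=\E[\one_\HH\tilde N]$. Moreover $\tilde N/\sqrt{vn}$ is bounded in $L^2$ and converges in law to $Z$. With $y=\Phi^{-1}(\epsilon)$,
\[
\frac{\E[\one_\HH\tilde N]}{\sqrt{vn}}\le\E\Big(\frac{\tilde N}{\sqrt{vn}}-y\Big)^++y\,\Pp(\HH)\longrightarrow\E(Z-y)^++y(1-\epsilon)=\varphi(y).
\]
Now \eqref{id} gives $r\le\sqrt v\,\varphi(y)/(1-\epsilon)$. Let $v\downarrow\vartheta V_{\max}$. This proves the converse in case (b), and it gives $r\le0$ when $\ke=\kl$. \hfill$\square$

\section{Proof of Theorem \ref{bssc}(b)}\label{appB}
Let $s=f'(\ke)$. The optimal law is symmetric and uses both inputs in each state. So $\delta_s=0$, the kernel $Q_s$ is symmetric, and $h_s$ is constant. Fix a codeword $a^n$, and let $\bar G$ be its expected cost. By \eqref{dec}, $\E L_n=ng_s+s\bar G$. The outputs form an inhomogeneous Markov chain whose transition probabilities are bounded below. Covariances therefore decay geometrically, and ${\rm Var}\,L_n\le cn$. All estimates below are uniform in the codeword.

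\emph{Step 1: the information density is not degenerate.}
The $i$th term of $L_n$ is a function $\jmath(S_i,E_i)$ of $S_i=a_i\oplus B_{i-1}$ and $E_i=a_i\oplus B_i$. Since $\alpha+\beta\ne1$,
\begin{equation}
\jmath(0,0)-\jmath(1,1)=\log\frac\alpha{1-\beta}\ne0,\qquad \jmath(0,1)-\jmath(1,0)=\log\frac{1-\alpha}\beta\ne0 .\label{nd}
\end{equation}
For $i<n$, changing $B_i$ from $0$ to $1$ changes $L_n$ by
\[
\pm\big[\jmath(S_i,1)-\jmath(S_i,0)\big]\pm\big[\jmath(1,E_{i+1})-\jmath(0,E_{i+1})\big],
\]
with signs that depend only on $a_i$ and $a_{i+1}$. As $(B_{i-1},B_{i+1})$ varies, $(S_i,E_{i+1})$ takes all four values. If the change were always zero, then $\jmath(S,E)=\jmath(0,0)+\theta(E\pm S)$ for some $\theta$ and some sign. This contradicts \eqref{nd}. So for each $i<n$ there is a value of $(B_{i-1},B_{i+1})$ for which $L_n$ depends on $B_i$, by an amount bounded away from zero.

\emph{Step 2: a lower tail bound.}
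Condition on the outputs of even index. Then $L_n$ is a sum of independent bounded terms. Since the transition probabilities are bounded below, the values found in Step 1 occur at a positive fraction of the odd indices, with probability tending to one. In that case the conditional variance of $L_n$ is at least $n/c$. By Chebyshev's inequality, the conditional mean is at most $\E L_n+c\sqrt n$ with probability at least $\frac34$. The Berry--Esseen theorem for independent summands now gives, for $y=\eta\sqrt{n\log n}$ with $\eta>0$ small and $n$ large,
\begin{equation}
\Pp(L_n<\E L_n-sy)\ge\tfrac12\Phi\big(-c-c\eta\sqrt{\log n}\big)-cn^{-1/2}\ge n^{-1/8}.\label{tail}
\end{equation}

\emph{Step 3: averaging over the code.}
Define $x$ by $\log(M/n)=ng_s+sx$. If $x\le n\ke/2$, the claim holds, so assume that $x>n\ke/2$. We show that every codeword satisfies
\begin{equation}
\Pp\big(L_n\ge\log(M/n)\big)\le\frac{\bar G}{x+y}+cn^{-1/2}.\label{each}
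\end{equation}
If $\bar G\le x-n^{3/4}$, this follows from Chebyshev's inequality. If $\bar G\ge x+y$, it is trivial. In between, the left side is at most $1-n^{-1/8}$ by \eqref{tail}, while $\bar G/(x+y)\ge1-cn^{-1/4}$.

By \eqref{onS}, correct decoding with $L_n<\log(M/n)$ has probability at most $1/n$. Averaging \eqref{each} over the messages therefore gives
\[
1-\epsilon\le\frac{n\kappa}{x+y}+O(n^{-1/2}).
\]
Hence $x\le n\ke-y+O(\sqrt n)$, and $\log M\le nf(\ke)-s\eta\sqrt{n\log n}+O(\sqrt n)$. \hfill$\square$

\end{document}
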